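# TOCI: Timing-Orthogonal Causal Inference under High-Dimensional Proportional Hazards without a Propensity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing root-$n$ inference on survival treatment effects with $p\gg n$ confounders requires a product-rate condition, or a nuisance model with $o(\sqrt n/\log p)$ active coefficients. We show that in the Cox model with independent censoring, both requirements can be dropped when some controls start treatment during follow-up. For every $a<1$, timing-orthogonal causal inference (TOCI) gives asymptotically normal root-$n$ estimators of the log hazard ratio and of counterfactual survival probabilities whenever the outcome sparsity satisfies $s_\beta\log p\le n^a$. It needs no propensity model, overlap, or sparse inverse information. It does need a rank condition on the starting times, which can be met, for example, whenever initiation has proportional hazards with a continuous risk score. We characterize the exceptional designs where this condition fails. Under a nonzero effect and a positive chance of remaining untreated, these are exactly the designs where no estimator of the survival curve is root-$n$ consistent over the whole sparsity range. For a treatment fixed at baseline, we prove that the $\sqrt n$ barrier cannot be removed.

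## 1 Introduction

Many treatments are not given to everyone at entry. Patients wait for a transplant, controls cross over to a new cancer therapy, and job seekers enter training months into an unemployment spell. Who starts, and when, depends on a long list of baseline characteristics that also predict the outcome. The analyst wants a confidence interval that adjusts for all of them, even when no high-dimensional model can be fitted accurately.

The standard tool is double machine learning (Chernozhukov et al., 2018). Fan, Gao, Li and Lv (2026) developed it for a baseline treatment under a sparse Cox model and a logistic propensity score. Their HSCI procedure requires $s_\beta^2\log(np)=o(\sqrt n)$, a sparse orthogonalization vector, and a small product of outcome and propensity errors. They list time-varying treatments as an open direction. One would expect this case to be harder, since a whole initiation process must be modeled. Existing high-dimensional theory for dynamic treatments indeed imposes further product-rate conditions (Bradic, Ji and Zhang, 2024).

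We show that under proportional hazards it is easier. The error in a subject's estimated relative risk does not change over time. When time is measured by accumulated exposure, the effect of this error is a polynomial, up to a remainder of any desired order. A wrong treatment effect instead leaves an imprint of the distribution of starting times. Scores that annihilate polynomials can separate the two without reference to how treatment was assigned. The main difficulty is that exposure involves the unknown baseline hazard, whose estimator is distorted by the same error.

### 1.1 Our contributions

First, we construct an explicit estimator of the log hazard ratio that is asymptotically normal when $s_\beta\log p\le n^a$, for any given $a<1$ (Theorem 1). This is nearly the whole range in which the outcome model can be estimated at all. The result is uniform in the treatment effect, including near zero, where the baseline correction is weakly identified.

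Second, we obtain the same conclusion for counterfactual survival probabilities and their differences (Theorem 2). These are the marginal causal estimands for which product-rate conditions are usually imposed.

Third, we determine when these conclusions are possible. Theorem 3 gives a necessary and sufficient condition on the starting times, and Proposition 2 shows that it fails only for very special designs. Theorem 4 shows that with a baseline treatment, no method is root-$n$ consistent once both sparsities greatly exceed $\sqrt n/\log p$.

### 1.2 Related works

Debiased Cox inference (Fang, Ning and Liu, 2017; Yu, Bradic and Samworth, 2021) needs sparsity below $\sqrt n$. The partially linear theory of Zhong, Mueller and Wang (2022) needs a nuisance rate faster than $n^{-1/4}$. Doubly robust survival methods (Hou, Bradic and Xu, 2023; Westling et al., 2024) bound products of nuisance errors. For uncensored outcomes, one model may be complex if the other has sparsity $o(\sqrt n/\log p)$ (Athey, Imbens and Wager, 2018; Wang and Shah, 2020). Cai and Guo (2017) showed that this threshold is unavoidable in linear regression with unknown design. Jin and Syrgkanis (2025) showed that product rates are optimal for a large class of functionals without structural assumptions.

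Higher-order orthogonality is due to Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). Our scores apply this principle to the relative risk. Those constructions do not handle an unknown baseline hazard. Expansions of duration residuals under small heterogeneity go back to Lancaster (1985) and Kiefer (1985). Undoing a treatment by rescaling time follows Robins and Tsiatis (1991), who combined it with randomization.

The idea that timing separates causation from selection is due to Abbring and van den Berg (2003). They proved identification when both the outcome and the initiation time follow mixed proportional hazards models. Other approaches use instruments (Beyhum et al., 2022) or parallel trends in hazards (Deaner and Ku, 2024). Our confounders are observed but too numerous to adjust for accurately, and we specify no model for initiation.

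Section 2 gives the model, Section 3 the method, and Section 4 the theory. Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* We write $Pf$ for the expectation of $f$ over a new subject, with estimated quantities held fixed, and $\|f\|_k$ for the corresponding $L^k$ norm. For a matrix, $\Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top$. The positive constants $c_0,C_0$ may change from line to line. The law of the data may change with $n$, so the results are uniform over laws satisfying the stated conditions.

## 2 Model setting

A subject has covariates $Z\in\mathbb R^p$ and is followed on $[0,\tau]$. Let $S\in[0,\tau]$ be the time at which the subject would start treatment if still alive. Thus $S=0$ means treatment at baseline, and $S=\tau$ means no treatment. With $D(t)=1(t>S)$, the hazard given $(Z,S)$ is
$$W e^{\theta_0D(t)}\,d\Lambda_0(t),\qquad W=\exp(Z^\top\beta_0),\tag{1}$$
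where $\Lambda_0$ is unknown, continuous and strictly increasing, with $\Lambda_0(0)=0$. The law of $S$ given $Z$ is not modeled. The outcome model of Fan et al. (2026) is the case $S\in\{0,\tau\}$. We write $s_\beta=\|\beta_0\|_0$, $r=e^{\theta_0}$ and $\kappa=1/r-1$.

Define the *exposure* at time $t$ under starting time $s$ by
$$H_{\theta,\Lambda}(s,t)=\Lambda(s\wedge t)+e^\theta\{\Lambda(t)-\Lambda(s\wedge t)\},\qquad H_0=H_{\theta_0,\Lambda_0}.$$
Model (1) says that failure occurs when $H_0(S,t)$ reaches a threshold $V$ with
$$\Pr(V>x\mid Z,S)=e^{-Wx}.\tag{2}$$
Let $T$ be the failure time truncated at $\tau$, and let $\bar S=S\wedge T$.

The censoring time $C$ is independent of $(Z,S,V)$. Its survival function $G(t)=\Pr(C\ge t)=e^{-A(t)}$ is continuous on $[0,\tau]$. We observe $n$ independent copies of $(Z,X,\Delta,S\wedge X)$, where $X=T\wedge C$ and $\Delta=1(T\le C)$. In particular, $S$ is unobserved for those who fail before starting.

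The targets are $\theta_0$ and
$$\mu(s_*,t_*)=\mathbb E\exp\{-WH_0(s_*,t_*)\}.$$
When $Z$ contains all confounders, $\mu(s_*,t_*)$ is the probability of surviving to $t_*$ had everyone started at $s_*$. The average effect of treatment on survival is $\mu(0,t_*)-\mu(\tau,t_*)$.

## 3 Survival treatment effect inference with TOCI

### 3.1 Timing orthogonality

Fix an integer $k\ge2$. For a smooth $g$ with compact support in $(0,\infty)$, put $\Psi_g(w,x)=\int_0^xg(v)e^{wv}dv$. By (2),
$$\mathbb E\{\Psi_g(w,V)\mid Z,S\}=\int g(v)e^{(w-W)v}dv.$$
If $g$ is orthogonal to all polynomials of degree below $k$, the right side is $O(|w-W|^k)$. The identity is conditional on $S$, so no propensity score appears.

Finite follow-up restricts the support of $g$. Between times $t$ and $\tau$, the exposure of any subject with $S>t$ would pass through the window
$$\mathcal W(t)=\big(\Lambda_0(t),\ \Lambda_0(t)+(1\wedge r)\{\Lambda_0(\tau)-\Lambda_0(t)\}\big).$$
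A *probe* is a triple $(t,q,g)$. Here $t\in[0,\tau)$ is a landmark, $q$ is a bounded function of $Z$, and $g$ is smooth, compactly supported in $\mathcal W(t)$, and orthogonal to polynomials of degree below $k$. For example, $g$ can be the $k$th derivative of a bump function.

Choose probes $(t_l,q_l,g_l)$, $l=1,\dots,L$. Given estimates $\hat W=\hat W(Z)$ and $\hat q_l$, the scores are
$$\psi_l(\theta,\Lambda)=1(\bar S>t_l)\,\hat q_l(Z)\,\hat W^{-1}\Psi_{g_l}(\hat W,x),\qquad x=H_{\theta,\Lambda}(\bar S,T).\tag{3}$$
For a prespecified weight, take $\hat q_l=q_l$.

The sensitivity of these scores is described by the polynomials
$$J_1(u,x)=x-u,\qquad J_j(u,x)=\sum_{i=2}^j\binom ji\Big(\sum_{m=0}^{i-2}r^{-m}\Big)u^{j-i}(x-u)^i\quad(j\ge2).\tag{4}$$
The first corresponds to an error in $\theta$, and $J_j$ to an error proportional to $\Lambda_0^j$ in the baseline. For $c\in\mathbb R^{k-1}$, write $J_c=\sum_jc_jJ_j$. The $L\times(k-1)$ Jacobian $\Gamma$ has entries
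$$\Gamma_{lj}=\mathbb E\Big[1(S>t_l)\,q_l(Z)\int_{\Lambda_0(S)}^\infty g_l(x)J_j(\Lambda_0(S),x)\,dx\Big].\tag{5}$$

### 3.2 Initial estimators

Split the sample into a fixed number $K\ge2$ of equal folds. For each fold, compute $\tilde\theta$, $\hat W$ and $\hat q_l$ from the other folds.

*Initial estimators of $\theta_0$ and $W$.* Any estimator satisfying Condition 2 below may be used. For a convex choice, group the training subjects into disjoint pairs. If the first exit from a pair $(i,i')$ is a failure of $i$ at $t<\tau$, set $Y=(D_i(t)-D_{i'}(t),Z_i-Z_{i'})$. If the first exit is not a failure, set $Y=0$. Let
$$(\tilde\theta,\tilde\beta)\in\arg\min_{|\theta|\le B,\ \|\beta\|_1\le\ell_n}\ \sum_{\text{pairs}}\log\{1+e^{-Y^\top(\theta,\beta)}\},\tag{6}$$
and let $\hat W$ be $\exp(Z^\top\tilde\beta)$ clipped to $[e^{-B},e^B]$. The constants $B$ and $\ell_n$ are specified in Section 4.1.

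*Censoring weights.* Within the fold, let $\mathbb P_n$ be the empirical measure, $\hat A$ the Nelson–Aalen estimator of $A$, and $\hat G(t)=e^{-\hat A(t-)}$. Following Robins and Rotnitzky (1992), for a function $f$ of $o=(Z,\bar S,T)$ put
$$\hat Pf=\mathbb P_n\{\Delta f/\hat G(X)\}.$$

*Initial estimator of $\Lambda_0$.* Let $\hat\Lambda(t)$ be the solution $y\ge0$ of
$$\hat P\big[1(S=0)\{\exp(e^{\tilde\theta}\hat Wy)1(T\ge t)-1\}\big]=0.\tag{7}$$
The function $\hat\Lambda$ is nondecreasing. Its bias can far exceed $n^{-1/2}$. However, the exponential weight in (7) makes that bias a polynomial in $\Lambda_0$ up to a negligible remainder, so finitely many parameters can remove it.

### 3.3 TOCI estimator of the treatment effect

Put $\varepsilon_n=n^{-1/(2k)}/\log n$ and
$$\phi_\alpha(x)=x+\sum_{j=2}^{k-1}\alpha_jx^j,\qquad\mathcal B=\{(\theta,\alpha):|\theta-\tilde\theta|\le\varepsilon_n,\ |\alpha_j|\le\varepsilon_n^j\}.$$
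Estimate the Jacobian by
$$\hat\Gamma_{lj}=\hat P\{\partial_x\psi_l\cdot J_j(\hat\Lambda(\bar S),x)\},\tag{8}$$
with $\psi_l$, $x$ and $J_j$ evaluated at $(\tilde\theta,\hat\Lambda)$. Define
$$d(\theta,\alpha)=\hat\Gamma^+\big(\hat P\psi_l(\theta,\phi_\alpha\circ\hat\Lambda)\big)_{l=1}^L.$$

Starting from $(\tilde\theta,0)$, repeat the following simultaneous update $\lceil\log n\rceil$ times:
$$\theta\leftarrow\theta-d_1,\qquad\alpha_j\leftarrow\alpha_j-d_j/(e^{-\theta}-1).\tag{9}$$
Leave $\alpha$ unchanged if $\theta=0$, and clip each coordinate to $\mathcal B$ after every step. Call the result $(\hat\theta,\hat\alpha)$, and put $\hat d=d(\hat\theta,\hat\alpha)$. The TOCI estimator $\check\theta$ is the average of $\hat\theta-\hat d_1$ over the folds.

### 3.4 TOCI estimator of counterfactual survival

Choose smooth functions $g_{0,0},\dots,g_{0,k-1}$, compactly supported in $\mathcal W(0)$, such that $\int v^ig_{0,j}(v)dv=1(i=j)$ for $0\le i<k$. With $x$ as in (3), define
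$$\psi_0(\theta,\Lambda)=e^{-\hat Wy}\sum_{j=0}^{k-1}y^j\Psi_{g_{0,j}}(\hat W,x),\qquad y=H_{\theta,\Lambda}(s_*,t_*).$$
Let $\hat\Gamma_0\in\mathbb R^{k-1}$ have entries
$$\hat\Gamma_{0j}=\hat P\{\partial_x\psi_0\cdot J_j(\hat\Lambda(\bar S),x)+\partial_y\psi_0\cdot J_j(\hat\Lambda(s_*\wedge t_*),y)\},\tag{10}$$
evaluated as in (8). The estimator $\check\mu$ of $\mu=\mu(s_*,t_*)$ is the average over the folds of
$$\hat P\psi_0(\hat\theta,\phi_{\hat\alpha}\circ\hat\Lambda)-\hat\Gamma_0^\top\hat d.$$

## 4 Asymptotic properties of TOCI

### 4.1 Technical conditions

The constant $B$, the order $k$, the landmarks and the functions $g_l,g_{0,j}$ do not depend on $n$.

**Condition 1.** The quantities $|\theta_0|$, $|\log W|$ and $\Lambda_0(\tau)$ are at most $B$. Both $G(\tau)$ and $\Pr(S=0)$ are at least $1/B$.

**Condition 2.** The functions $|\log\hat W|$, $|\hat q_l|$ and $|q_l|$ are at most $B$, and $\|\hat q_l-q_l\|_2=o_p(1)$. For some $b>1/(2k)$,
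$$|\tilde\theta-\theta_0|+\|\hat W-W\|_k=O_p(n^{-b}).$$

**Condition 3.** The supports of $g_l$ and $g_{0,j}$ lie in their windows, at distance at least $1/B$ from the endpoints. Moreover, $\|\Gamma c\|_2\ge\|c\|_2/B$ for all $c$.

**Condition 4.** (i) For each unit vector $v$, the variable $v^\top Z$ has sub-Gaussian norm at most $B$ and variance at least $1/B$.

(ii) We have $p\ge2$ and, for some $a\in(0,1)$, $\|\beta_0\|_1\le\ell_n:=(B^3n^a/\log p)^{1/2}$.

These conditions allow $S$ to be a deterministic function of $Z$. Conditions 1 and 4(i) give $\|\beta_0\|_2^2\le B^3$, so Condition 4(ii) holds whenever $s_\beta\log p\le n^a$. Condition 4 serves only to verify Condition 2. Otherwise $\log W$ need not be linear in $Z$.

**Proposition 1.** Under Conditions 1, 3 and 4, the estimator (6) satisfies
$$|\tilde\theta-\theta_0|+\|\hat W-W\|_k=O_p(n^{-(1-a)/4}).$$
Hence the rate in Condition 2 holds for every $k>2/(1-a)$.

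Condition 3 replaces the usual assumptions on the propensity score. It can be examined through the consistent estimator $\hat\Gamma$. To describe when it can hold, let $Z^\circ\in\mathbb R^{p_0}$ be a fixed-dimensional summary of $Z$, such as a few covariates or an initiation score. A *design* is a fixed choice of $\theta_0$, $\Lambda_0$ and the law of $(Z^\circ,S)$.

**Definition 1.** A design is *$k$-exceptional* if there is a nonzero $c\in\mathbb R^{k-1}$ such that, almost surely,
$$x\mapsto\mathbb E\big[J_c(\Lambda_0(S),x)\,1\{0<\Lambda_0(S)<x\}\mid Z^\circ\big]\tag{11}$$
is a polynomial of degree below $k$ on $[0,\Lambda_0(\tau)]$. It is *exceptional* if it is $k$-exceptional for some $k\ge2$.

**Proposition 2.** (i) Probes with weights $q_l(Z^\circ)$ and a Jacobian of rank $k-1$ exist if and only if the design is not $k$-exceptional.

(ii) In an exceptional design, the conditional laws of $S$ given $Z^\circ$, restricted to $(0,\tau)$, almost surely lie in one finite-dimensional linear space. Moreover, $S$ has no atom in $(0,\tau)$.

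(iii) Suppose that $\Pr(S>t\mid Z^\circ)=m_0(Z^\circ)\exp\{-m_1(Z^\circ)\Lambda_S(t)\}$ for $t<\tau$, where $m_0,m_1>0$ and $\Lambda_S$ is continuous and nonconstant. If $m_1(Z^\circ)$ has infinite support, the design is not exceptional. If $\Lambda_S=\Lambda_0$, the design is exceptional exactly when $m_1(Z^\circ)$ is constant.

Thus probes of every order exist if some subjects start at a scheduled visit. They also exist if initiation has proportional hazards with a continuous risk score, whatever the two baseline hazards are. Weights built from an estimated score need only be consistent, at no particular rate. A treatment fixed at baseline is exceptional, because (11) vanishes.

### 4.2 Asymptotic distributions of TOCI estimators

For $0\le l\le L$, let $\psi_l^*$ be $\psi_l$ with $(W,q_l)$ in place of $(\hat W,\hat q_l)$. Let $\Gamma_0$ be the population version of (10) at the true parameters. Define
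$$\mathcal L_lf=\frac d{d\lambda}P\psi_l^*(\theta_0,\Lambda_0+\lambda f)\Big|_{\lambda=0},\qquad\iota(t,o)=-\frac{1(S=0)\{e^{rW\Lambda_0(t)}1(T\ge t)-1\}}{\mathbb E\{rW1(S=0)\}}.$$
Put $\rho_l(o)=\psi_l^*(\theta_0,\Lambda_0)(o)+\mathcal L_l\iota(\cdot,o)$ and $\rho=(\rho_1,\dots,\rho_L)^\top$, and set
$$\xi_\theta=-(\Gamma^+\rho)_1,\qquad\xi_\mu=\rho_0-\Gamma_0^\top\Gamma^+\rho.$$
With $\pi(t)=\Pr(X\ge t)$, the variance functional is
$$\mathcal V(f)=P\{f^2/G(T)\}-(Pf)^2-\int_0^\tau\frac{[P\{f1(T>t)\}]^2}{\pi(t)}\,dA(t).$$

Let $\sigma_\theta^2=\mathcal V(\xi_\theta)$ and $\sigma_\mu^2=\mathcal V(\xi_\mu)$. Their estimators $\hat\sigma_\theta^2$ and $\hat\sigma_\mu^2$ substitute $\hat P,\tilde\theta,\hat\Lambda,\hat W,\hat q_l,\hat\Gamma,\hat\Gamma_0,\hat G,\hat A$ and $\hat\pi(t)=\mathbb P_n1(X\ge t)$ into these formulas, and average over the folds.

**Theorem 1.** Under Conditions 1–3, we have $1\le\sigma_\theta^2\le C_0$, $\hat\sigma_\theta^2-\sigma_\theta^2=o_p(1)$, and
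$$\sqrt n(\check\theta-\theta_0)/\hat\sigma_\theta\xrightarrow{d}N(0,1).$$

The Wald interval is therefore asymptotically valid. By Proposition 1, this covers $s_\beta\log p\le n^a$ for any $a<1$, however complex the dependence of treatment on the covariates.

**Theorem 2.** Under Conditions 1–3, we have $\check\mu-\mu=O_p(n^{-1/2})$ and $\hat\sigma_\mu^2-\sigma_\mu^2=o_p(1)$. If $\sigma_\mu$ is bounded away from zero, then
$$\sqrt n(\check\mu-\mu)/\hat\sigma_\mu\xrightarrow{d}N(0,1).$$
The same holds for any fixed finite linear combination of such targets, using the corresponding combination of the functions $\xi_\mu$.

Theorem 2 includes the average effect $\mu(0,t_*)-\mu(\tau,t_*)$, with no weighting by a propensity score.

### 4.3 Necessity of the timing condition

Fix a design in which $Z^\circ$ is bounded with nonsingular covariance and $\Pr(S=0)>0$. Let $B$ be sufficiently large, $p\ge n^3$ and $\log p=O(\log n)$. Let $\mathcal P_n(a)$ consist of the laws in Section 2 such that:

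- Conditions 1 and 4(i) hold, and $s_\beta\log p\le n^a$;
- the effect, the baseline and the law of $(Z_1,\dots,Z_{p_0},S)$ are within $1/\log n$ of those of the design, in absolute value, supremum norm and total variation, respectively.

**Theorem 3.** (i) Suppose the design is not exceptional. For every $a<1$, there are an order $k$ and probes for which Theorems 1 and 2 hold uniformly over $\mathcal P_n(a)$.

(ii) Suppose the design is $k$-exceptional, its effect is nonzero, and $\Pr(S=\tau\mid Z^\circ)$ is bounded away from zero. Put $a=k/(k+1)$. For every sufficiently small $t_*>0$, there is $c_0>0$ such that
$$\liminf_n\ \inf_{\hat\mu}\ \sup_{\mathcal P_n(a)}\Pr\big\{|\hat\mu-\mu(\tau,t_*)|\ge c_0n^{-1/2+1/(4k+4)}\big\}\ge\tfrac12.$$
If Definition 1 holds with $c_1\ne0$, the same bound holds for $\theta_0$.

Under the two side conditions in (ii), the counterfactual survival probabilities are thus root-$n$ estimable for all $a<1$ *if and only if* the design is not exceptional. For a baseline treatment, we can locate the obstruction at $\sqrt n/\log p$.

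**Theorem 4.** Let $a<1$, $p\ge n^3$, $1\le s_0\le n^a/\log p$, and let $B$ be sufficiently large. Let $\mathcal Q_n$ consist of the laws satisfying Conditions 1 and 4(i) with $S\in\{0,\tau\}$, no censoring before $\tau$, and
$$\Pr(S=0\mid Z)=\frac{e^{Z^\top\gamma_0}}{1+e^{Z^\top\gamma_0}},\qquad|Z^\top\gamma_0|\le1,\qquad\|\beta_0\|_0\vee\|\gamma_0\|_0\le s_0.$$
Then
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\mathcal Q_n}\Pr\{|\hat\theta-\theta_0|\ge c_0s_0\log p/n\}\ge\tfrac12.$$
The same bound holds for $\mu(0,\tau)-\mu(\tau,\tau)$.

For example, let $s_0\log p=n^{0.9}$. With a baseline treatment, every method has worst-case error of order at least $n^{-0.1}$, even with a correct propensity model. With nonexceptional starting times, TOCI has error of order $n^{-1/2}$.

## 5 Discussion

Under proportional hazards, variation in the time of treatment can replace the propensity model, and it tolerates a far less accurate outcome fit than double machine learning requires.

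The gain relies on the outcome model. Confounders must be fixed at baseline, the effect must be proportional, and treatment must continue once started. Our censoring assumption is stronger than the conditional independence used by Fan et al. (2026). The comparison with Theorem 4 is unaffected, since that bound holds without censoring.

The results are asymptotic for fixed $k$. We claim no efficiency, the variance may be large for large $k$, and finite-sample performance remains to be studied. The exact sparsity threshold of a general exceptional design is also open.

# Supplementary Material

In Section A.1 and Lemmas 2–4, we fix a fold, condition on its training sample, and write $\varepsilon=\varepsilon_n$. By Condition 2, outside an event of vanishing probability, we have $\|\hat q_l-q_l\|_2=o(1)$ and
$$|\tilde\theta-\theta_0|+\|\hat W-W\|_k\le\varepsilon'$$
for a deterministic $\varepsilon'=o(\varepsilon)$. Note that $\varepsilon^k=o(n^{-1/2})$.

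## A Proofs of Theorems 1–4 and Propositions 1–2

### A.1 Proofs of Theorems 1 and 2

We linearize the baseline estimator and the scores, and then show that iteration (9) contracts. With $\zeta$ and $\alpha^*$ from Lemma 2, put
$$\Lambda_\circ=\zeta\circ\Lambda_0,\qquad\vartheta=\big(\theta-\theta_0,\ \kappa(\alpha-\alpha^*)\big)\in\mathbb R^{k-1}.$$
Measuring the error by $\vartheta$ makes the argument uniform near $\theta_0=0$.

**Step 1: the baseline.** Let $f_{t,y}$ be the integrand in (7). For $y\ge0$, the map $y\mapsto Pf_{t,y}$ has derivative at least $c_0$, and it vanishes at $\Lambda_\circ(t)$. Lemma 4(i) and monotonicity in $y$ show that $\hat\Lambda$ exists with probability tending to one and that
$$\|\hat\Lambda-\Lambda_\circ\|_\infty=O_p(n^{-1/2}).$$
Since $\|\Lambda_\circ-\Lambda_0\|_\infty=o(1)$, the derivative between $\Lambda_\circ(t)$ and $\hat\Lambda(t)$ is $\mathbb E\{rW1(S=0)\}+o_p(1)$, uniformly in $t$. Apply Lemma 4(ii) to the identity $Pf_{t,\hat\Lambda(t)}=-(\hat P-P)f_{t,\hat\Lambda(t)}$. Uniformly in $t$, this gives
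$$\hat\Lambda(t)-\Lambda_\circ(t)=(\hat P-P)\iota(t,\cdot)+o_p(n^{-1/2}).\tag{A.1}$$

**Step 2: the scores.** All statements in this step are uniform over $\mathcal B$ and hold for $0\le l\le L$. The $L^2$ distance between $\psi_l(\theta,\phi_\alpha\circ\hat\Lambda)$ and $\psi_l^*(\theta_0,\Lambda_0)$ is $o_p(1)$. By Lemma 4(ii),
$$(\hat P-P)\psi_l(\theta,\phi_\alpha\circ\hat\Lambda)=(\hat P-P)\psi_l^*(\theta_0,\Lambda_0)+o_p(n^{-1/2}).$$
The score depends on the baseline only through its values at $\bar S,T,s_*\wedge t_*,t_*$, and has bounded second derivatives in these values. Hence
$$P\psi_l(\theta,\phi_\alpha\circ\hat\Lambda)-P\psi_l(\theta,\phi_\alpha\circ\Lambda_\circ)=\mathcal L_l(\hat\Lambda-\Lambda_\circ)+o_p(n^{-1/2}).$$
The functional $\mathcal L_l$ integrates against a signed measure of bounded total variation. Combining (A.1), Fubini's theorem and Lemma 3, and writing $\Gamma_l=(\Gamma_{lj})_j$, we obtain
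$$\hat P\psi_l(\theta,\phi_\alpha\circ\hat\Lambda)=\mu1(l=0)+\Gamma_l^\top\vartheta+(\hat P-P)\rho_l+o_p(1)(|\vartheta|+n^{-1/2}).\tag{A.2}$$

By Lemma 4(i) and (B.2), $\hat\Gamma_l-\Gamma_l=o_p(1)$. Condition 3 now gives
$$d(\theta,\alpha)=\vartheta+\Gamma^+(\hat P-P)\rho+o_p(1)(|\vartheta|+n^{-1/2}).\tag{A.3}$$

**Step 3: the iteration.** Write $d=\vartheta+e$. Let $(\theta',\alpha')$ be the next iterate, and put $\kappa_\theta=e^{-\theta}-1$. Clipping moves no coordinate away from $(\theta_0,\alpha^*)\in\mathcal B$. Thus $|\theta'-\theta_0|\le|e|$, and
$$|\kappa_\theta|\,|\alpha_j'-\alpha_j^*|\le|\kappa_\theta(\alpha_j-\alpha_j^*)-d_j|\le2\varepsilon|\kappa_\theta-\kappa|+|e|.$$
This also holds when $\kappa_\theta=0$. Since $|\alpha_j'-\alpha_j^*|\le2\varepsilon$,
$$|\kappa|\,|\alpha_j'-\alpha_j^*|\le4\varepsilon|\kappa_\theta-\kappa|+|e|\le C_0\varepsilon|\vartheta|+|e|.$$
Therefore $|\vartheta'|\le o_p(1)|\vartheta|+O_p(n^{-1/2})$, with the same random bounds at every step. After $\lceil\log n\rceil$ steps, $|\vartheta|=O_p(n^{-1/2})$. Equations (A.2) and (A.3) then show that the two fold estimators equal
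$$\theta_0+(\hat P-P)\xi_\theta+o_p(n^{-1/2})\quad\text{and}\quad\mu+(\hat P-P)\xi_\mu+o_p(n^{-1/2}).$$

**Step 4: normality.** The functions $\xi_\theta,\xi_\mu$ are bounded and do not depend on the training sample. By Lemma 4(iii), the errors of $\check\theta$ and $\check\mu$ are, up to $o_p(n^{-1/2})$, averages of $n$ independent, bounded, centered variables. Their variances are $\sigma_\theta^2$ and $\sigma_\mu^2$. The Lindeberg theorem applies whenever the variance is bounded below, and it applies equally to linear combinations.

To bound $\sigma_\theta$ below, let $u=\Lambda_0(S)$ and
$$U=1(S>0,V>u)\{1-W(V-u)\}.$$
Then $\mathbb EU=0$ and $\mathbb EU^2\le1$. The term $\mathcal L_l\iota$ vanishes when $S>0$. For $l\ge1$, the support condition gives $\psi_l^*(\theta_0,\Lambda_0)=1(S>t_l)q_lW^{-1}\Psi_{g_l}(W,V)$. Since $\{1-W(x-u)\}e^{-Wx}$ is the derivative of $(x-u)e^{-Wx}$, integration by parts yields $\mathbb E(\rho_lU)=-\Gamma_{l1}$. Hence $\mathbb E(\xi_\theta U)=1$, and Lemma 4(iii) gives $\sigma_\theta^2\ge\operatorname{Var}(\xi_\theta)\ge1$.

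**Step 5: variance estimation.** Hats denote the plug-in versions. We have $\sup_t|\hat\iota(t,o)-\iota(t,o)|\le C_0|\hat W-W|+o_p(1)$, uniformly in $o$. Each $\iota(\cdot,o)$ is a difference of two uniformly bounded monotone functions. Lemma 4(i) therefore gives $\sup_o|(\hat{\mathcal L}_l-\mathcal L_l)\iota(\cdot,o)|=o_p(1)$. For either influence function, it follows that
$$|\hat\xi-\xi|\le C_0\Big(|\hat W-W|+\sum_l|\hat q_l-q_l|\Big)+o_p(1).$$
Thus $\hat P|\hat\xi-\xi|=o_p(1)$, and so $\hat{\mathcal V}(\hat\xi)-\hat{\mathcal V}(\xi)=o_p(1)$.

By Lemma 4(i), the first two terms of $\hat{\mathcal V}(\xi)$ are consistent, and its integrand is uniformly consistent. The population integrand has bounded variation, so integration by parts replaces $d\hat A$ by $dA$ with error $o_p(1)$. This proves both theorems. ∎

### A.2 Proof of Theorem 3

For part (i), take $k>2/(1-a)$ and the probes from Proposition 2(i). The windows and the entries of (5) are continuous in the three distances defining $\mathcal P_n(a)$. After enlarging $B$, Condition 3 therefore holds throughout this class for large $n$. Proposition 1 and Theorems 1 and 2 apply.

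For part (ii), we construct two laws with a small latent confounder and nearly identical observed distributions. We then hide the confounder among the covariates.

**Step 1: two latent laws.** Relabel time so that the design has $\Lambda_0(t)=t$. Fix any $\beta^\circ\in\mathbb R^{p_0}$ and write $w=\exp(z^\top\beta^\circ)$. Let $F_z$ be the law of $S$ given $Z^\circ=z$. With $c$ from Definition 1,
$$Q_z(x)=\int_{(x,\tau)}J_c(s,x)F_z(ds)$$
is a polynomial of degree below $k$ on $[0,\tau]$. Its coefficients are bounded uniformly in $z$, and $Q_z(\tau)=0$. Since $\kappa\ne0$, we may define $\varphi(x)=\kappa^{-1}\sum_{j\ge2}c_jx^j$ and
$$\Pi_{z,s}(x)=\begin{cases}w\{\varphi(x)+J_c(s,x)\},&s<\tau,\\ w\{\varphi(x)-Q_z(x)/F_z(\{\tau\})\},&s=\tau.\end{cases}$$
Because $J_c(0,0)=0$, we have $\int\Pi_{z,s}(0)F_z(ds)=0$.

For a small constant $c_0$, set
$$s_0=\lfloor n^a/\log p\rfloor-p_0,\qquad\eta^2=c_0s_0\log p/n\asymp n^{-1/(k+1)},\qquad h_n=(n\eta)^{-1/2}.$$
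Then $h_n=o(\eta^k)$ and $\sqrt n(h_n\eta+h_n^2)\to0$.

Let $N_n$ be the law of a standard normal $U$ conditioned on $|U|\le\log n$, and put $U_\eta=(e^{\eta U}-1)/\eta$. The Gram matrix of the functions $U_\eta^j1(|U|\le1)$, $0\le j<k$, has a nonsingular limit. Hence there are uniformly bounded $M_j$, supported in $[-1,1]$, with $\int M_jU_\eta^i\,dN_n=1(i=j)$ for $0\le i,j<k$. Put
$$M=\sum_{j<k}\Pi_{z,s}^{(j)}(0)(-w\eta)^{-j}M_j(U).$$
Then $|h_nM|=o(\eta)$ and $\int M\,dN_n=\Pi_{z,s}(0)$. Expanding $e^{-w\eta U_\eta x}$ gives
$$\int e^{-we^{\eta U}x}dN_n=e^{-wx}+O(\eta),\qquad\int Me^{-we^{\eta U}x}dN_n=e^{-wx}\Pi_{z,s}(x)+O(\eta).\tag{A.4}$$
Both expansions hold on compact sets, together with their first three derivatives in $x$.

For $h\in\{0,h_n\}$, let $(Z^\circ,S,U)$ have density $1+hM$ relative to the product of the design law and $N_n$. Generate $T$ from (1) with
$$W=we^{\eta U},\qquad\theta_h=\theta_0+hc_1,\qquad\Lambda_h(t)=t+h\varphi(t).$$

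**Step 2: the observed laws are close.** Given $Z^\circ=z$, write $\Pr(S\in ds,T\ge t)=f_h(s,t)F_z(ds)$. With $x=H_0(s,t)$, Lemma 1 gives
$$H_{\theta_h,\Lambda_h}(s,t)=x+h\{\varphi(x)+J_c(s,x)1(t>s)\}+O(h^2).$$
By (A.4), $f_h-f_0=h\dot f+O(h\eta+h^2)$, and the same holds after differentiating in $t\ne s$. Here
$$\dot f(s,t)=\begin{cases}0,&s<t,\\ we^{-wt}J_c(s,t),&t\le s<\tau,\\ -we^{-wt}Q_z(t)/F_z(\{\tau\}),&s=\tau.\end{cases}$$

The likelihood of $(\bar S,T)$ given $z$ has four cases:

- for failure after treatment, it is $-\partial_tf_h(s,t)$;
- for survival after treatment, it is $f_h(s,\tau)$;
- for failure while untreated, it is $-\int_{(t,\tau]}\partial_tf_h(s,t)F_z(ds)$;
- for survival while untreated, it is $f_h(\tau,\tau)F_z(\{\tau\})$.

The first-order term vanishes in the first two cases because $\dot f=0$. It vanishes in the fourth because $Q_z(\tau)=0$. In the third, $J_c(t,t)=0$ implies $Q_z'(t)=\int_{(t,\tau)}\partial_tJ_c(s,t)F_z(ds)$ almost everywhere, so the contributions from $s<\tau$ and $s=\tau$ cancel.

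All four likelihoods are bounded below. Their ratios at $h_n$ and $0$ are therefore $1+o(n^{-1/2})$, uniformly. The two laws of $n$ copies of $(Z^\circ,\bar S,T)$ have total variation distance $o(1)$.

**Step 3: the targets are separated.** By (A.4) and the definition of $Q_z$, the two values of $\mu(\tau,t_*)$ differ by
$$h_n\mathbb E\{we^{-wt_*}J_c(S,t_*)1(S<t_*)\}+o(h_n).$$
For small $t_*$, the expectation is nonzero by Lemma 1(ii) and $\Pr(S=0)>0$. The two effects differ by $h_nc_1$.

**Step 4: hiding the confounder.** Under either law, the density of $U$ given $(Z^\circ,S,T)$, relative to $N_n$, is proportional to
$$(1+hM)\exp\{\eta U1(T<\tau)-w(e^{\eta U}-1)H_{\theta_h,\Lambda_h}(S,T)\}=1+O\{\eta(1+|U|)\}.$$
The chi-squared divergence of this conditional law from $N(0,1)$ is thus $O(\eta^2)$.

For small enough $c_0$, Lemma 5 applies in dimension $p-p_0$. Take $Z=(Z^\circ,Z')$ and $\beta_0=(\beta^\circ,\eta e_I)$. For large $n$, every resulting law belongs to $\mathcal P_n(a)$: we have $\eta|U|\le1$, and the density of $U$ given $Z^\circ$ is within a factor of two of that of $N_n$.

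By Lemma 5 and Step 2, the two mixtures over $I$ give observed data at total variation distance $o(1)$. Independent censoring cannot increase this distance. The targets are constant within each mixture, and differ between the mixtures by order $h_n\asymp n^{-1/2+1/(4k+4)}$. The two-point testing bound completes the proof. ∎

### A.3 Proof of Theorem 4

We exhibit a confounder that exactly imitates a proportional effect. Take $\tau=1$ and $m=C_0n/(s_0\log p)$, with $C_0$ large. Let $D=1(S=0)$ be Bernoulli$(1/2)$. Given $D$, let $W$ be gamma with shape $m+D$ and rate $m$. Then $\Pr(D=1\mid W)=W/(1+W)$.

Let the hazard be $W$, so that $\theta_0=0$. Integrating out $W$ gives
$$\Pr(T\ge t\mid D)=(1+t/m)^{-(m+D)}.$$
This is a Cox model without covariate effects, with baseline $m\log(1+t/m)$ and effect $\log(1+1/m)$. Adjoining an independent $Z\sim N(0,I_p)$ gives a law $Q\in\mathcal Q_n$.

Now put $U=\sqrt m\log W$ and condition on $|U|\le\log n$. By the gamma Chernoff bound, this removes probability at most $C_0e^{-c_0\log^2n}=o(1/n)$. It leaves the law of $(D,T)$ given $U$ unchanged. On this range, the density of $U$ given $(D,T)$ is proportional to
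$$\exp\big[\{m+D+1(T<1)\}U/\sqrt m-(m+T)e^{U/\sqrt m}\big]\ \propto\ e^{-U^2/2}\big[1+O\{(1+|U|^3)/\sqrt m\}\big].$$
Its chi-squared divergence from $N(0,1)$ is $O(1/m)$.

Apply Lemma 5 with $Z=Z'$ and $\beta_0=\gamma_0=e_I/\sqrt m$. This yields laws in $\mathcal Q_n$ with no treatment effect, whose mixture is within $o(1)$ of $Q^n$ in total variation. Under $Q$, both the log hazard ratio and the survival difference have magnitude of order $1/m$. The two-point testing bound proves the claim. ∎

### A.4 Proof of Proposition 1

We bound the excess risk of (6) from above and below. The loss is 1-Lipschitz in $Y^\top(\theta,\beta)$, and the coordinates of $Y$ are sub-Gaussian. Symmetrization and contraction bound the expected uniform deviation of the empirical risk by $C_0(1+\ell_n\sqrt{\log p})/\sqrt n$. The true parameter is feasible, so the excess risk is $O_p(n^{-(1-a)/2})$.

Condition on both members' $(Z,S,C)$ and on an observed first failure at $t$. Under (1), the identity of the failing member follows the logistic model in (6), with a bounded true index. Given both members' $(Z,S)$, an observed first failure has density at least $c_0$ relative to $d\Lambda_0$. Write $u=\tilde\theta-\theta_0$ and $R=(Z-Z')^\top(\tilde\beta-\beta_0)$, where the prime denotes the other member. The excess risk is at least
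$$c_0\,\mathbb E\int_0^\tau\min\big[\{u(D(t)-D'(t))+R\}^2,1\big]d\Lambda_0(t).\tag{A.5}$$

For $j=1$, the inner integral in (5) vanishes unless $\Lambda_0(S)$ lies in the convex hull of the support of $g_l$. Condition 3 therefore implies that $\Lambda_0(S')\in[1/B,\Lambda_0(\tau)-1/B]$ with probability at least $c_0$. If also $S=0$, then $D-D'$ takes each of the values $0$ and $1$ on a set of $\Lambda_0$-measure at least $1/B$. So (A.5) is at least $c_0u^2$.

The triangle inequality in (A.5) now gives $u^2+\mathbb E\min(R^2,1)=O_p(n^{-(1-a)/2})$. By Condition 4(i) and the Paley–Zygmund inequality,
$$\mathbb E\min(R^2,1)\ge c_0\min(\|\tilde\beta-\beta_0\|_2^2,1).$$
Finally, sub-Gaussianity gives $\|\hat W-W\|_k\le C_0\|\tilde\beta-\beta_0\|_2$. ∎

### A.5 Proof of Proposition 2

**Part (i).** Let $I_q(x)$ be the expectation of (11) multiplied by $q(Z^\circ)$. On $\mathcal W(t)$, subjects with $S\le t$ contribute a polynomial of degree below $k$ to $I_q$. Thus the row of (5) for a probe $(t,q,g)$ has inner product $\int gI_q$ with $c$.

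This vanishes for all probes exactly when every $I_q$ is a polynomial of degree below $k$ on every window. The open windows cover $(0,\Lambda_0(\tau))$, so these polynomials coincide. Taking $k$th differences at rational points and using continuity shows that this is equivalent to Definition 1. If no such $c\ne0$ exists, the rows span $\mathbb R^{k-1}$, and $k-1$ of them form a basis.

**Part (ii).** Expand
$$J_c(u,x)=\sum_{j=j_0}^{k-1}A_j(x)(x-u)^j/j!,$$
where the $A_j$ are polynomials, $A_{j_0}\not\equiv0$ and $j_0\ge1$. Let $\nu$ be a finite signed measure on $(0,\Lambda_0(\tau))$ for which $I(x)=\int_{(0,x)}J_c(u,x)\nu(du)$ is a polynomial of degree below $k$. The continuous function
$$y(x)=\int_{(0,x)}\frac{(x-u)^{k-1}}{(k-1)!}\,\nu(du)$$
determines $\nu$. As a distribution, it satisfies $\big(\sum_jA_jy^{(k-1-j)}\big)^{(k)}=0$. This linear differential equation has leading coefficient $A_{j_0}$. Its solution space is finite-dimensional on each of the finitely many intervals between the zeros of $A_{j_0}$. Hence such measures $\nu$ form a finite-dimensional space.

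Next let $\nu$ be the restricted marginal law of $\Lambda_0(S)$, and suppose it has an atom at $u_0$. Put $j=1$ if $c_1\ne0$. Otherwise, let $j-2$ be the order of vanishing of $(\sum_ic_ix^i)''$ at $u_0$. By Lemma 1, $|J_c(u,x)|\le C_0h^j$ when $u,x$ are within $h$ of $u_0$, and $|J_c(u_0,u_0+h)|\ge c_0h^j$ for small $h>0$. The polynomial
$$I(x)-\int_{(0,u_0)}J_c(u,x)\nu(du)$$
is then $o(h^j)$ at $u_0-h$, but has exact order $h^j$ at $u_0+h$. This is impossible.

**Part (iii).** The measures $d\exp(-m\Lambda_S)$ for distinct $m>0$ are linearly independent. The first claim follows from (ii).

If $\Lambda_S=\Lambda_0$, write $m=m_1(Z^\circ)$. Then (11) is a positive multiple of
$$\int_0^\infty J_c(u,x)e^{-mu}du-e^{-mx}\int_0^\infty J_c(x+v,x)e^{-mv}dv.$$
Both integrals are polynomials in $x$ of degree below $k$. The expression is therefore a polynomial exactly when the second integral vanishes identically. For $j\ge2$, the leading term of $J_j(x+v,x)$ in $x$ is $\binom j2v^2x^{j-2}$. Vanishing is thus equivalent to $c_j=0$ for $j\ge3$ and $c_1m=2c_2$. A common nonzero solution exists exactly when $m$ is constant. ∎

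## B Key lemmas and their proofs

### B.1 Lemma 1 and its proof

This lemma describes the exposure under a distorted baseline. Define
$$\mathcal Tf(u,x)=\int_u^x\int_0^1(v-u)\,f\big(v+\lambda\kappa(v-u)\big)\,d\lambda\,dv.$$

**Lemma 1.** (i) Let $\phi$ be twice continuously differentiable, $u=\Lambda_0(s\wedge t)$ and $x=H_0(s,t)$. Then
$$H_{\theta,\phi\circ\Lambda_0}(s,t)=\phi(x)+(e^\theta-r)\big\{\phi\big(u+\tfrac{x-u}r\big)-\phi(u)\big\}+\kappa\,\mathcal T\phi''(u,x).$$
Moreover, $J_j=\mathcal T\{(x^j)''\}$ for $j\ge2$.

(ii) If $c\ne0$, then $J_c$ has a constant nonzero sign on $0\le u<x\le x_0$, for some $x_0>0$.

*Proof.* We have $\Lambda_0(t)=u+(x-u)/r$. The function
$$x\mapsto r\{\phi(u+(x-u)/r)-\phi(u)\}-\{\phi(x)-\phi(u)\}$$
vanishes at $u$ and has derivative $\phi'(x+\kappa(x-u))-\phi'(x)$. It therefore equals $\kappa\mathcal T\phi''$, which proves the identity. For $\phi(x)=x^j$, the binomial theorem gives (4), with $r=1$ following by continuity.

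For (ii), write $J_c=c_1(x-u)+\mathcal Tf$, where $f=(\sum_jc_jx^j)''$. Since $\mathcal Tf=O((x-u)^2)$, the first term dominates if $c_1\ne0$. Otherwise $f$ is a nonzero polynomial, with constant sign just to the right of zero. Because $\kappa>-1$, the argument of $f$ in $\mathcal Tf$ lies in $(0,C_0x_0)$. ∎

### B.2 Lemma 2 and its proof

This lemma shows that the bias of (7) is nearly polynomial. For $\delta\to0$, call $f$ *$\delta$-flat* if $f(0)=0$ and $(f-\mathrm{id})^{(j)}=O(\delta^j)$ for $1\le j\le k$, on each fixed compact interval.

**Lemma 2.** Define $\zeta$ by
$$\mathbb E\big[\exp\{e^{\tilde\theta}\hat W\zeta(x)-rWx\}\mid S=0\big]=1.$$
There is $\alpha^*$ with $(\theta_0,\alpha^*)\in\mathcal B$ such that, uniformly over $\mathcal B$, the function $\phi=\phi_\alpha\circ\zeta$ and its inverse are $\varepsilon$-flat, and
$$\phi''(x)=\sum_{j=2}^{k-1}(\alpha_j-\alpha_j^*)(x^j)''+O(\varepsilon|\alpha-\alpha^*|+\varepsilon^k).$$

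*Proof.* Flatness is preserved by composition. For $j\ge2$, each term of Faà di Bruno's formula for $(f\circ g)^{(j)}$ has the form $f^{(i)}(g)\,g^{(j_1)}\cdots g^{(j_i)}$, with $\sum_mj_m=j$. For $i=1$, this is $O(\delta^j)$. For $i\ge2$, the factor $f^{(i)}=O(\delta^i)$ compensates for the at most $i$ factors $g'$, so the term is again $O(\delta^j)$. Applying the same formula inductively to $f\circ f^{-1}=\mathrm{id}$ shows that inverses are flat.

Put $R=e^{\tilde\theta}\hat W$ and $\zeta_1=\zeta-\mathrm{id}$. The defining equation becomes
$$\mathbb E\big[\exp\{R\zeta_1(x)+(R-rW)x\}\mid S=0\big]=1.$$
Both $R$ and $rW$ are bounded above and away from zero, so $\zeta_1$ is smooth and bounded on compact intervals. Also $\|R-rW\|_k=O(\varepsilon')$. Differentiate the equation $j\le k$ times. The coefficient of $\zeta_1^{(j)}$ is bounded below. By induction, the remaining terms are bounded by $C_0\mathbb E(|R-rW|+\varepsilon')^j=O(\varepsilon'^j)$. Hence $\zeta$ and $\zeta^{-1}$ are $\varepsilon'$-flat. Since $\phi_\alpha$ is $\varepsilon$-flat, so are $\phi$ and $\phi^{-1}$.

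Let $\sum_{j=1}^{k-1}b_jx^j$ be the Taylor polynomial of $\zeta^{-1}$ at zero. Put $\alpha_j^*=b_j/b_1$, which is $o(\varepsilon^j)$ for $j\ge2$. Then $\phi_{\alpha^*}\circ\zeta(x)=x/b_1+O(\varepsilon^k)$, together with two derivatives. The claim follows from
$$\phi=\phi_{\alpha^*}\circ\zeta+\sum_j(\alpha_j-\alpha_j^*)\zeta^j,\qquad(\zeta^j)''=(x^j)''+O(\varepsilon).\qquad∎$$

### B.3 Lemma 3 and its proof

This lemma is the orthogonality statement behind Theorems 1 and 2.

**Lemma 3.** Uniformly over $\mathcal B$, for $0\le l\le L$,
$$P\psi_l(\theta,\phi_\alpha\circ\Lambda_\circ)=\mu1(l=0)+\Gamma_l^\top\vartheta+o(|\vartheta|)+O(\varepsilon^k).$$

*Proof.* Let $\phi=\phi_\alpha\circ\zeta$. In the notation of Lemma 1, Lemmas 1 and 2 give
$$H_{\theta,\phi\circ\Lambda_0}(s,t)=\phi(x)+J_\vartheta(u,x)+O(\varepsilon|\vartheta|+\varepsilon^k).\tag{B.1}$$

Write $\psi_l[x,y]$ for the score as a function of its two exposures. Put $\bar V=H_0(S,T)$ and $y_0=H_0(s_*,t_*)$. Apply (B.1) to both exposures and expand around $[\phi(\bar V),\phi(y_0)]$. Since $|\vartheta|$ and $\phi-\mathrm{id}$ are $O(\varepsilon)$, the expectation of the score is
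$$P\psi_l[\phi(\bar V),\phi(y_0)]+\Gamma_l^\top\vartheta+o(|\vartheta|)+O(\varepsilon^k),$$
where
$$\Gamma_{lj}=P\big\{\partial_x\psi_l^*[\bar V,y_0]\,J_j(\Lambda_0(\bar S),\bar V)+\partial_y\psi_l^*[\bar V,y_0]\,J_j(\Lambda_0(s_*\wedge t_*),y_0)\big\}.\tag{B.2}$$
For $l=0$, this is the definition of $\Gamma_0$. For $l\ge1$, integrating against the density $We^{-Wx}$ of $V$ gives (5).

It remains to evaluate the leading term. For large $n$, Condition 3 ensures that $\phi^{-1}$ maps the support of $g_l$ into its window. For $v$ in this support,
$$1\{\bar S>t_l,\ \phi(\bar V)>v\}=1\{S>t_l,\ V>\phi^{-1}(v)\}.$$
The same identity, without the landmark, holds on the supports of the $g_{0,j}$. By (2), taking the expectation given $(Z,S)$ therefore replaces each $\Psi_g$ by $\int gF$, where
$$F(v)=\exp\{\hat Wv-W\phi^{-1}(v)\}.$$

The first derivative of this exponent is $\hat W-W+O(\varepsilon)$, and its $j$th derivative is $O(\varepsilon^j)$ for $2\le j\le k$. Hence $|F^{(k)}|\le C_0(|\hat W-W|+\varepsilon)^k$. So $F$ differs from a polynomial of degree below $k$ by a remainder whose supremum has expectation $O(\varepsilon^k)$.

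For $l\ge1$, the function $g_l$ annihilates this polynomial. For $l=0$, the function $\sum_jy^jg_{0,j}$ evaluates it at $y=\phi(y_0)$, and $e^{-\hat Wy}F(y)=e^{-Wy_0}$. The leading term is thus $\mu1(l=0)+O(\varepsilon^k)$. ∎

### B.4 Lemma 4 and its proof

This lemma controls the weighted empirical measure. Let $\mathcal F$ be a finite union of classes of functions
$$o\mapsto F\big(o;v,f_1(\bar S),f_2(T),f_3(T)\big).$$
Here $v$ ranges over a bounded Euclidean set, and the $f_i$ range over uniformly bounded monotone functions. The function $F$ is bounded, and Lipschitz in the arguments after $o$. All these bounds are uniform in $n$.

**Lemma 4.** (i) $\sup_{f\in\mathcal F}|(\hat P-P)f|=O_p(n^{-1/2})$.

(ii) If $\delta_n\to0$, the supremum of $|(\hat P-P)(f-f')|$ over $f,f'\in\mathcal F$ with $\|f-f'\|_2\le\delta_n$ is $o_p(n^{-1/2})$.

(iii) For a deterministic, uniformly bounded $f$, we have $(\hat P-P)f=\mathbb P_n\mathcal If+o_p(n^{-1/2})$. The variable $\mathcal If$ is bounded and centered, with variance $\mathcal V(f)\ge\operatorname{Var}(f)$.

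*Proof.* We use two results from van der Vaart and Wellner (1996).

- By their Theorem 2.7.5, uniformly bounded monotone functions have $L^2$ bracketing entropy at most $C_0/\delta$ at scale $\delta$, under every law.
- By their Lemma 3.4.2, consider a uniformly bounded class with this entropy bound and $L^2$ radius $\delta$. The expected supremum of its normalized empirical process is at most $C_0\{\sqrt\delta+1/(\delta\sqrt n)\}$.

The entropy bound passes through Lipschitz maps. It therefore holds for $\mathcal F$, for its differences, and after multiplication by $\Delta$ and a bounded monotone function of $T$.

Let $M^C(t)=1(X\le t,\Delta=0)-\int_0^t1(X\ge v)dA(v)$ be the censoring martingale. Since $\pi(\tau)\ge c_0$, with probability tending to one we have $\hat A-A=\int\hat\pi^{-1}d\mathbb P_nM^C$ and $\hat\pi\ge c_0/2$. Lenglart's inequality gives $\|\hat A-A\|_\infty=O_p(n^{-1/2})$. Now
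$$(\hat P-P)f=(\mathbb P_n-P)\{\Delta f/\hat G(T)\}+P\big[f\{G(T)/\hat G(T)-1\}\big].$$
The maximal inequality controls the first term, and the second is at most $O_p(n^{-1/2})\|f\|_1$. This proves (i) and (ii).

For (iii), the maximal inequality lets us replace $\hat G$ by $G$ in the first term. With $b(t)=P\{f1(T>t)\}$, the second term is $\int b\,d(\hat A-A)+O_p(1/n)$. Lenglart's inequality then replaces $\hat\pi$ by $\pi$, giving
$$\mathcal If=\Delta f/G(T)-Pf+\int_0^\tau(b/\pi)\,dM^C.$$
The last term has variance $\int b^2dA/\pi$, and its covariance with the first is $-\int b^2dA/\pi$. The total variance is thus $\mathcal V(f)$. By Cauchy–Schwarz, $\int b^2dA/\pi\le P[f^2\{1/G(T)-1\}]$, so $\mathcal V(f)\ge\operatorname{Var}(f)$. ∎

### B.5 Lemma 5 and its proof

This lemma hides a latent variable in a sparse direction. It combines the sparse prior of Cai and Guo (2017) with the hidden-direction calculation of Diakonikolas, Kane and Stewart (2017).

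**Lemma 5.** Let $p\to\infty$ and $p\ge s_0^3$. Suppose that $(U,O)$ satisfies
$$R:=\mathbb E\,\chi^2\big(\operatorname{law}(U\mid O),N(0,1)\big)\le\frac{s_0\log p}{4n}.$$
For a set $I$ of $s_0$ coordinates, put $e_I=1_I/\sqrt{s_0}$ and
$$Z'=Ue_I+(I_p-e_Ie_I^\top)N,$$
where $N\sim N(0,I_p)$ is independent of $(U,O)$. Let $P_I$ be the law of $(Z',O)$, and let $Q=N(0,I_p)\otimes\operatorname{law}(O)$. Then the uniform mixture of the $P_I^n$ is within $o(1)$ of $Q^n$ in total variation.

*Proof.* The likelihood ratio $L_I=dP_I/dQ$ equals $\ell(e_I^\top Z',O)$, where $\ell(\cdot,O)$ is the conditional density of $U$ relative to $N(0,1)$. Expand it in orthonormal Hermite polynomials, with coefficients $\ell_j(O)$. Then $\ell_0=1$ and $\sum_{j\ge1}\mathbb E\ell_j^2=R$. Consequently,
$$\mathbb E_Q(L_IL_{I'})=1+\sum_{j\ge1}(e_I^\top e_{I'})^j\,\mathbb E\ell_j^2\le1+R|I\cap I'|/s_0.$$

For independent uniform $I,I'$, the overlap is hypergeometric. Its expectation under any convex function is at most that of a binomial$(s_0,s_0/p)$ variable (Hoeffding, 1963, Theorem 4). One plus the chi-squared divergence of the mixture from $Q^n$ is therefore at most
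$$\mathbb E\exp(nR|I\cap I'|/s_0)\le\big(1+s_0p^{-3/4}\big)^{s_0}\le\exp(p^{-1/12})\to1.\qquad∎$$
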